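# WHEN CAN HARD NEGATIVES SUPPRESS A FEATURE? A SHARP DATA-RATE THRESHOLD FOR LINEAR TWO-TOWER CONTRASTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hard negatives help contrastive models learn rare features, but aggressive mining can also suppress features. A margin threshold is the usual safeguard. We determine when it works against every mining rule, for linear image and text encoders trained jointly by one-pass SGD on a two-pair hinge loss. The data follow a sparse coding model with $d$ orthonormal features of arbitrary frequencies and correlations, no false negatives, and Gaussian noise of variance at most $1/d$ divided by logarithmic factors. Let $m$ be the embedding dimension, $\eta$ a sufficiently small step size, $N$ the size of the mining pool and $T$ the number of rounds. If $\eta m$ exceeds $4\log N+2\log T$ by any fixed factor, then with high probability any given miner, even an adversarial one, triggers only $\widetilde O(d/\eta)$ updates from a small random initialization. No feature frequency enters this bound. If $\eta m$ is below $4\log N$ by any fixed factor, we give an instance and a miner that hold a feature present in every sample at vanishing strength for polynomially many rounds. The constant $4$ is therefore exact for small steps and runs of $N^{o(1)}$ rounds. The proof treats the miner as a feedback controller with a limited data rate.

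## 1 INTRODUCTION

Contrastive models tend to separate samples by a few prominent features and to ignore the others (Chen et al., 2021; Xue et al., 2023). Hard negative mining counters this by training on pairs that the model still confuses (Robinson et al., 2021). Mining has its own failure mode: taking the hardest pairs from a large pool can prevent learning altogether (Schroff et al., 2015; Wu et al., 2017).

Anonymous (2026) studies both effects in a multimodal sparse coding model with two feature frequencies $\epsilon_1>\epsilon_2$. In that analysis, a proportion $1-\Theta(\epsilon_2/\epsilon_1)$ of hard negatives balances the two groups, and a much larger proportion suppresses the common group. Thresholding is proposed as the remedy. However, its guarantee (Theorem E.2 there) assumes that thresholding has already produced the balancing proportion. This leaves the central question open: *does thresholding make SGD learn all features, without any knowledge of their frequencies, however the negatives are mined?*

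The difficulty is feedback. The weights determine which negatives are selected, and those negatives determine the next weights. We avoid following this loop step by step. Each update expands a volume in parameter space by a factor of about $e^{\eta m/2}$ or more. Choosing two of $N$ samples gives the miner only $2\log N$ nats with which to counteract that expansion. Comparing these two numbers yields our **contributions**.

**First, we prove an update bound that holds for every miner.** Above the critical value of $\eta m$, thresholded SGD makes $\widetilde O(d/\eta)$ updates in total. Both encoders are trained, and no gradient noise is injected. For sparse data and a range of noise levels, the embedding dimension can be polylogarithmic in $d$. This range includes noise that is polynomially larger in norm than the signal.

**Second, we show that the critical value is exact.** Below it, a miner can stop a feature from being learned although every selected pair differs in that feature. The two bounds meet at $\eta m=4\log N$ for small steps and $T=N^{o(1)}$.

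**Third, we separate constructed hard negatives from random pools.** In a noiseless example, smooth score-based mining from random pools never updates a rare feature within any polynomial number of rounds. Negatives that share the common features teach it in polynomially many rounds.

Our setting differs from that of Anonymous (2026) in both directions. We allow arbitrary latent distributions, adaptive mining, single-pair updates and far fewer neurons than features. On the other hand, our encoders are linear, our loss is a hinge rather than a sigmoid, and our noise variance is smaller by logarithmic factors.

### 1.1 Related Work

**Hard Negatives and Feature Learning:** Wen & Li (2021) and Liao et al. (2026) analyze wide contrastive networks on sparse coding data with random negatives. Nakada et al. (2023) relate linear multimodal contrastive learning to the singular value decomposition. Xu et al. (2022) connect collapse under hard mining to batch size and embedding dimension through a geometric argument. Lo (2026) studies how little the objective rewards a distinction that negatives seldom test. Theorem 3.4 is a dynamical result in that spirit.

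**Update Bounds and Low-Dimensional Embeddings:** Our main theorem has the form of the perceptron theorem (Novikoff, 1962), which Brutzkus et al. (2018) extend to networks with a fixed outer layer. Bangachev et al. (2026) study when low-dimensional retrieval embeddings exist. Finding embeddings by local search is more delicate. Direct optimization of a projection can have bad local minima (Tsikouras et al., 2024), and general guarantees for factorized semidefinite programs use a rank near the square root of the number of constraints (Cifuentes & Moitra, 2019).

**Data Rates and Entropy Compression:** Stabilizing an unstable linear system requires a data rate at least its logarithmic volume growth (Tatikonda & Mitter, 2004; Nair & Evans, 2004). We apply this principle to mining, with a counting argument in the style of Moser & Tardos (2010). Schwartzman (2021) applies entropy compression to the sampling randomness of SGD, whereas we apply it to the initialization. Shumailov et al. (2021) show experimentally that data order can disrupt training. We also borrow monotone indefinite quadratic forms from Wojtkowski (2001) and the trace-exponential potential from Ahlswede & Winter (2002).

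## 2 PROBLEM FORMULATION AND ALGORITHM

**Model Architecture.** The encoders are $f(x)=Ux$ and $g(y)=Vy$, with $U,V\in\mathbb R^{m\times d_1}$. We write $Z=[U,V]$. The encoders of Anonymous (2026) take this form on pooled tokens when attention is uniform and the biases are zero.

**Contrastive Learning Framework.** In each round $t\le T$, a fresh pool of $N$ matched pairs $(x_i,y_i)$ arrives, with latent vectors $z_i$. Write $f_i=f(x_i)$ and $g_i=g(y_i)$. We fix one of the following two gaps:

$$q_{ij}=\langle f_i,g_i\rangle+\langle f_j,g_j\rangle-\langle f_i,g_j\rangle-\langle f_j,g_i\rangle,\tag{1}$$

$$q_{ij}=\|f_i-g_j\|^2-\|f_i-g_i\|^2-\|f_j-g_j\|^2.\tag{2}$$

With (1), $-q_{ij}/2$ is the linear term of the sigmoid loss on a batch of two pairs. With (2), $q_{ij}>1$ implies that the mismatched pair is farther apart than both matched pairs. Retrieval is then correct in both directions.

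**Hard Negative Samples.** An ordered pair $(i,j)$ is a *violator* if

$$\|z_i-z_j\|\ge1\qquad\text{and}\qquad q_{ij}\le1.$$

The first condition excludes false negatives. The second is the threshold, normalized to one. In each round a *miner* either passes or returns a violator. In the latter case we take an SGD step on $\frac12[1-q_{ij}]_+$:

$$Z\leftarrow Z+\tfrac\eta2\nabla_Zq_{ij}.\tag{3}$$

The miner may use the weights, the dictionaries, all latent vectors, the present and past pools, and private randomness. It cannot see future noise. This covers hardest-violator mining, stale indices, and acceptance with a sigmoid probability. A miner is *diligent* if it passes only when there is no violator.

## 3 MAIN THEORETICAL RESULTS

### 3.1 Key Insights of the Findings

**(K1) Thresholding needs no tuning to frequencies.** Every true negative expands the same determinant, whichever features it involves. The threshold limits the norm of the weights. These two facts are compatible for only $\widetilde O(1/\eta)$ updates per feature, on average (Theorem 3.1).

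**(K2) Excessive mining is measured in nats.** A miner can cancel the growth of a feature by selecting samples whose noise opposes it. This requires a pool that is exponentially large in $\eta m$, and such a pool can suffice (Theorem 3.3).

**(K3) A bounded number of updates can starve rare features.** If common features separate all random pairs, the few updates are unlikely to contain a given rare feature (Theorem 3.4).

### 3.2 Assumptions

**Assumption 3.1 (Sparse Coding Model).** *Each sample is $x=M^Vz+\xi$ and $y=M^Lz+\zeta$. The unknown dictionaries $M^V,M^L\in\mathbb R^{d_1\times d}$ have orthonormal columns. All noise vectors are independent $\mathcal N(0,\sigma^2I)$.*

The next assumption places no restriction on frequencies, signs or co-occurrence. For entries in $\{0,\pm1\}$, the parameter $k$ is the sparsity.

**Assumption 3.2 (Latent Signal).** *The latent vectors form an arbitrary array, independent of the noise and the initialization, with $\|z\|^2\le k$ for some $k\ge1$.*

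Fix a slack $\gamma\in(0,1/8]$ and a failure probability $\delta\in(0,1)$. Let $C_0=10^6$, a constant that we have not optimized.

**Assumption 3.3 (Initialization, Noise and Step Size).** *The entries of $Z_0$ are i.i.d. $\mathcal N(0,\sigma_0^2)$, independent of the data, with $0<\sigma_0\le1$. With*

$$\Lambda=\log\frac{100N^2Tmd_1}{\sigma_0\delta},\qquad \tau^2=\frac{\gamma^2}{C_0d\Lambda^2},$$

*we have*

$$\sigma\le\tau,\qquad \eta\le\frac{\gamma}{C_0\,(k+\Lambda d_1\sigma^4/\tau^2)}.$$

**Remark 1.** For gap (2), the noise restriction is necessary up to logarithms. Averaged over the noise and the pairs $z_i=-z_j=e_l/2$, $l\in[d]$, the gap is at most $(\frac1{2d}-\sigma^2)\|Z\|_F^2$ for every $Z$.

### 3.3 Formal Theoretical Results

#### 3.3.1 Learning with Thresholded Hard Negative Samples

Theorem 3.1 bounds the number of updates over the whole run.

**Theorem 3.1 (Above the Critical Rate).** *Let Assumptions 3.1–3.3 hold, and suppose that*

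$$(1-4\gamma)\,\eta m\ \ge\ 4\log N+2\log T.\tag{4}$$

*For either gap and any miner, with probability at least $1-\delta$, the number of updates is at most*

$$n_\star=\frac{2d\Lambda}{\gamma\eta},$$

*and at all times*

$$\|UM^V\|_F^2+\|VM^L\|_F^2\le60\Lambda\sigma_0^2md_1+16d\Lambda/\gamma.$$

*In particular, with a diligent miner, all but $n_\star$ pools have $q_{ij}>1$ for every true negative pair.*

**Remark 2.** The dependence on $d/\eta$ cannot be improved. Without noise, an update on $z_i=-z_j=e_l/2$ multiplies $p_l=(UM^V_l+VM^L_l)/2$ by $1+\eta/2$ and leaves the other features unchanged. The gap of this pair is at most $\|p_l\|^2$. Each feature therefore needs at least $(2/\eta)\log(1/\|p_l^{(0)}\|)$ updates.

**Remark 3 (An additional nonlinear branch).** The update bound persists if the threshold is applied to $q_{ij}+\alpha\tilde q_{ij}$. Here $\tilde q_{ij}\in[-1,1]$ is the gap of any other network, trained in any way on the data seen so far. The gate starts at $|\alpha|\le1$ and follows $\alpha\leftarrow\alpha+\eta\tilde q_{ij}$. The guarantee still comes from the linear branch; see Appendix C.

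The bound converts into a guarantee for rare events.

**Corollary 3.2 (Rare Features).** *In Theorem 3.1, let the pools be i.i.d., and let the miner be diligent and unaware of future pools. Take the weights at the start of a uniformly random round. Let $\mathcal R$ be any event of probability $\epsilon$ concerning a fresh pool. Then*

$$\Pr(\text{the fresh pool contains a violator}\mid\mathcal R)\le\frac{n_\star/T+\delta}{\epsilon}.$$

For example, $\mathcal R$ may be the event that the pool contains two samples differing only in a given rare feature.

#### 3.3.2 Learning with Excessive Hard Negative Mining

Theorem 3.3 shows what can happen when (4) fails.

**Theorem 3.3 (Below the Critical Rate).** *Fix $\gamma\in(0,1/8]$ and let $N\to\infty$ through even integers. Take $d=1$, $d_1=N$, $\sigma^2=N^{-3/4}$ and $\sigma_0=1/N$. In each pool, half the latent values are $1/2$ and half are $-1/2$. Suppose that $(\log N)^{-10}\le\eta\le\gamma^2/24$ and*

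$$\eta m\le(1-\gamma)\,4\log N.\tag{5}$$

*For either gap there is a miner such that, with probability $1-o(1)$, each of the first $N^{1/5}$ rounds is an update, and throughout these rounds*

$$\|UM^V\|+\|VM^L\|=\widetilde O(N^{-7/8}).$$

*For gap (1), if also $m/\log^2N\to\infty$, the model does no better than chance throughout: a fresh true negative pair has a positive gap with probability at most $1/2+o(1)$.*

**Remark 4 (Sharpness).** On this instance, take $\eta=(\log N)^{-2}$, $T=\lfloor e^{\sqrt{\log N}}\rfloor$ and $\delta=1/N$. Assumption 3.3 holds for large $N$. Fix any $\kappa>0$. If $\eta m\ge(4+\kappa)\log N$ and $m$ is polynomially bounded, every miner is limited to $O(\log^3N)$ updates. If $\eta m\le(4-\kappa)\log N$, some miner forces an update in all $T$ rounds. This is a worst-case threshold, and a particular miner may be harmless below it.

#### 3.3.3 Learning from Random Pools

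Call a selection rule *$G$-smooth* if it draws its decision from a law $\pi(q)$ with three properties. The law depends only on the table of gaps. It is supported on passing and on pairs $i\ne j$ with $q_{ij}\le1$. It satisfies $\|\pi(q)-\pi(q')\|_{\rm TV}\le G\|q-q'\|_\infty$. Uniform or softmax selection is an example, when followed by a Lipschitz acceptance probability that vanishes at the threshold.

**Theorem 3.4 (Random Pools).** *Let the hypotheses of Theorem 3.1 hold with $\sigma=0$ and $\omega_0:=\sigma_0\sqrt{10\Lambda md_1}\le1$. Let all latent vectors be i.i.d. copies of $(z',z_d)$, where $z_d$ is independent of $z'$ and nonzero with probability $\epsilon$. Let $p_{\rm col}$ be the probability that two independent copies of $z'$ are at distance less than one. Under any $G$-smooth rule, $UM^V_d$ and $VM^L_d$ keep their initial values for all $T$ rounds, except with probability at most*

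$$2\epsilon n_\star+N^2Tp_{\rm col}+\delta+45\,GkT^{3/2}\omega_0.$$

**Remark 5.** The frequency $\epsilon$ is multiplied by the number of updates and not by the number of samples. The feature may occur very often in the stream and still never be used.

## 4 WORKED EXAMPLES

These examples follow by substitution, with $\gamma=1/8$ and with $\sigma_0,\delta$ inverse polynomial in $d$. We report no experiments.

**Noise much larger than the signal.** Let $d_1=d^3$, $\sigma^2=d^{-2.1}$, $k=\operatorname{polylog}(d)$ and $N,T\le\operatorname{poly}(d)$. The noise has squared norm about $d^{0.9}$ and dominates the initial embeddings. We may take $\eta=\Theta(1/k)$ and $m=O(k\log d)$. Every miner then makes $O(kd\log d)$ updates.

**All sparse patterns.** Let $\sigma=0$, $k\le d$ and $d_1\le\operatorname{poly}(d)$. Let each pool list all $k$-sparse vectors in $\{0,\pm1\}^d$, so that $\log N=O(k\log d)$. With $\eta=\Theta(1/k)$ and $m=O(k^2\log d)$, a diligent miner separates every pair of patterns after $O(k^2d\log d)$ updates.

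**Random versus constructed negatives.** Let $\sigma=0$ and $d_1\le\operatorname{poly}(d)$. Let $z'$ be a uniform sign vector with $\lceil\log d\rceil$ nonzero entries, and let $z_d\in\{0,\pm1\}$ have frequency $d^{-2}$. Then $p_{\rm col}=d^{-\Omega(\log d)}$. With $\eta=\Theta(1/\log d)$ and $m=\Theta(\log^2d)$, we have $n_\star=O(d\log^2d)$.

For any polynomial $N,T,G$ and a small enough inverse polynomial $\sigma_0$, Theorem 3.4 shows that the rare feature is untouched with probability $1-o(1)$. Now let each pool also contain two samples that share $z'$ and have independent $z_d$, as in Anonymous (2026). Corollary 3.2 with $T=d^4$ and $\delta=d^{-3}$ gives error $o(1)$ on the pairs that differ in $z_d$.

## 5 CONCLUSION

In the linear two-tower model, thresholding protects all features once the volume growth per update exceeds the information in the miner's choice. Below that rate, even a feature present in every sample can be suppressed. Open directions include the exact sigmoid loss, dictionaries with different Gram matrices, false negatives, and noise levels that require nonlinear encoders.

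## A OVERVIEW OF THE APPENDIX AND PROOF SKETCH

Once the selected pairs are known, every row of $Z$ undergoes the same linear map. Appendix B shows that, up to noise, each step increases an indefinite quadratic form. This form is positive on the directions in which the two encoders agree.

Appendix C deduces that the map expands $d$-dimensional volume, while the threshold keeps the actual rows bounded. For a fixed sequence of selections, $m$ independent Gaussian rows are exponentially unlikely to stay bounded. Under (4), this probability survives a union bound over all sequences.

Appendix D constructs a miner that attains the critical rate. Appendix E proves Theorem 3.4 by coupling.

## B NOTATIONS AND LEMMAS

**A common form for the gaps.** Both gaps equal $\sum_{r=0}^2s_r\|Za_r\|^2$, where $(s_0,s_1,s_2)=(1,-1,-1)$ and the vectors $a_r\in\mathbb R^{2d_1}$ are as follows.

| Gap | $a_0$ | $a_1$ | $a_2$ |
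|---|---|---|---|
| (1) | $\frac12(x_i-x_j,\ y_i-y_j)$ | $\frac12(x_i-x_j,\ y_j-y_i)$ | $0$ |
| (2) | $(x_i,-y_j)$ | $(x_i,-y_i)$ | $(x_j,-y_j)$ |

Thus (3) reads

$$Z\leftarrow Z+\eta\sum_rs_r(Za_r)a_r^\top.\tag{6}$$

Split $a_r=\bar a_r+n_r$ into signal and noise. Then $\|\bar a_r\|^2\le2k$, and $n_r$ is a centered Gaussian vector with covariance at most $\sigma^2I$.

The $d$-dimensional subspaces $E_\pm=\{(M^Vz,\pm M^Lz):z\in\mathbb R^d\}$ are orthogonal. Let $P_+$ be the projection onto $E_+$, and let $J=2P_+-I$. Define

$$c=\tfrac12\big(M^V(z_i-z_j),\,M^L(z_i-z_j)\big)\in E_+.$$

For a true negative, $\|c\|^2\ge1/2$. Moreover $\bar a_1,\bar a_2\in E_-$. We have $\bar a_0=c$ for gap (1), and $\bar a_0=c+\frac12(\bar a_1+\bar a_2)$ for gap (2).

**Rescaled coordinates.** Let $D$ be the identity on $E_+\oplus E_-$ and multiplication by $\sigma/\tau$ on the orthogonal complement. If $\sigma=0$, let $D=I$. By (6), each row $w$ of $ZD$, viewed as a column vector, is mapped to $Fw$, where

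$$F=I+\eta\sum_rs_r(\bar a_r+\hat n_r)(\bar a_r+\tilde n_r)^\top,\qquad \hat n_r=Dn_r,\quad\tilde n_r=D^{-1}n_r.$$

The gap is the sum over rows of $q(w)=\sum_rs_r\langle\bar a_r+\tilde n_r,w\rangle^2$. Each of the nine vectors $\tilde n_r,\hat n_r,J\hat n_r$ has covariance at most $\tau^2I$. Put

$$\Xi=\frac{225\eta}{\gamma}\sum_r\big(\tilde n_r\tilde n_r^\top+\hat n_r\hat n_r^\top+J\hat n_r\hat n_r^\top J\big).$$

**Lemma B.1 (Gaussian quadratic forms).** *If $n\sim\mathcal N(0,\Sigma)$, $X\succeq0$ and $\lambda\ge1$, then $\Pr(n^\top Xn>5\lambda\operatorname{tr}(X\Sigma))\le e^{-\lambda}$.*

*Proof.* Lemma 1 of Laurent & Massart (2000) concerns weights $\mu_l\ge0$ and independent standard Gaussians $g_l$. It states that $\sum\mu_lg_l^2$ exceeds $\|\mu\|_1+2\sqrt\lambda\|\mu\|_2+2\lambda\|\mu\|_\infty$ with probability at most $e^{-\lambda}$. Apply it to the eigenvalues of $\Sigma^{1/2}X\Sigma^{1/2}$. □

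The next lemma is deterministic. Its first part drives the volume growth, and its second part controls the norm.

**Lemma B.2 (One update).** *Suppose that $\eta\|\bar a_r+\hat n_r\|^2\le\gamma/120$ for all $r$.*

*(a) For every $\ell\in[0,1/4]$,*

$$F^\top(J-\ell I)F\succeq J-\ell I+2\eta(1-2\ell-\gamma)\,cc^\top-\Xi.$$

*(b) The energy $\mathcal E(w)=w^\top(2I-J)w$ lies between $\|w\|^2$ and $3\|w\|^2$, and*

$$\mathcal E(Fw)\le\mathcal E(w)+4\eta\,q(w)+w^\top\Xi w.$$

*Proof.* Fix $w$ and put $\Delta=Fw-w$, $p=\langle c,w\rangle$ and $b_r=\langle\bar a_r,w\rangle$. Write $b^2=b_1^2+b_2^2$ and $v^2=p^2+b^2$. Then $b_0=p+h$ with $h^2\le b^2/2$.

The inner products of $(\bar a_0,\bar a_1,\bar a_2)$ with $w$ are $(p+h,b_1,b_2)$. Those with $Jw$ are $(p-h,-b_1,-b_2)$. Both triples have squared norm at most $2v^2$.

Let $e^2$ be the sum of the squared inner products of $w$ with the nine noise vectors, and set

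$$\mathrm{err}=\eta\,(\gamma v^2/10+25e^2/\gamma).$$

Expand $\Delta=\eta\sum_rs_r(b_r+\langle\tilde n_r,w\rangle)(\bar a_r+\hat n_r)$. By Cauchy–Schwarz, each of

$$\big|\langle Jw,\Delta\rangle-\eta(p^2-h^2+b^2)\big|,\quad \big|\langle w,\Delta\rangle-\eta((p+h)^2-b^2)\big|,\quad \big|\langle w,\Delta\rangle-\eta q(w)\big|$$

is at most $\eta(3ve+2e^2)\le\mathrm{err}$. Also

$$\|\Delta\|^2\le3\eta\cdot\frac{\gamma}{120}(4v^2+2e^2)\le\mathrm{err}.$$

We have $p^2-h^2+b^2\ge p^2+b^2/2$ and $(p+h)^2-b^2\le2p^2$. The increment of the form $J-\ell I$ is therefore

$$2\langle Jw,\Delta\rangle-2\ell\langle w,\Delta\rangle+\Delta^\top(J-\ell I)\Delta\ \ge\ 2\eta(1-2\ell)p^2+\eta b^2-4\,\mathrm{err}.$$

The increment of $\mathcal E$ is

$$4\langle w,\Delta\rangle-2\langle Jw,\Delta\rangle+\mathcal E(\Delta)\ \le\ 4\eta q(w)-\eta v^2+9\,\mathrm{err}.$$

Both claims follow from $9\,\mathrm{err}=0.9\gamma\eta v^2+w^\top\Xi w$. □

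## C TRAINING DYNAMICS ABOVE THE CRITICAL RATE

### C.1 Proof of Theorem 3.1

Let $\bar n=\lceil n_\star\rceil$, $\theta=16\Lambda$ and $\beta=225\cdot45\,\eta\Lambda\tau^2/\gamma$. Since $\bar n\le3d\Lambda/(\gamma\eta)$, the choice of $C_0$ gives $\beta\bar n\le1/32$. Since $\bar n\ge2d\Lambda/(\gamma\eta)$, it follows that

$$\beta d\le\frac{\gamma\eta}{64\Lambda}\le\frac1\theta\le\frac1{16}.\tag{7}$$

Let $B_0$ have orthonormal columns spanning $E_+$. After $n$ updates with matrices $F_1,\dots,F_n$, put $\Psi_n=F_n\cdots F_1B_0$. Let $B_n$ have orthonormal columns spanning the range of $\Psi_n$, and put $H_n=B_n^\top JB_n$. Let $\widetilde H_n$ be $H_n$ with every eigenvalue above $1/4$ lowered to $1/4$.

**Step 1: The noise is small in the directions that matter.** At the start of a round, the three positive semidefinite matrices

$$DZ^\top ZD,\qquad B_nB_n^\top,\qquad B_ne^{-\theta\widetilde H_n}B_n^\top$$

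are determined by the past. They are thus independent of the noise in that round. Apply Lemma B.1 conditionally on the past, and take a union bound over all rounds and all ordered pairs. Except with probability $(30N^2T+1)e^{-\Lambda}$, the following bounds hold for each of these matrices $X$ and for every candidate pair:

$$\operatorname{tr}(X\Xi)\le\beta\operatorname{tr}X,\qquad \|\hat n_r\|^2\le10\Lambda\Big(\sigma^2d+\frac{\sigma^4d_1}{\tau^2}\Big),\qquad\|Z_0\|_F^2\le10\Lambda\sigma_0^2md_1.\tag{8}$$

Call this event $\mathcal G$. On $\mathcal G$ we have $\|\bar a_r+\hat n_r\|^2\le24(k+\Lambda d_1\sigma^4/\tau^2)$, so Lemma B.2 applies to every update. Steps 2–4 take place on $\mathcal G$ and concern the first $\bar n$ updates.

**Step 2: The weights stay bounded.** Let $\mathcal E_n$ be the total energy of the rows after $n$ updates. A selected pair has gap at most one. Lemma B.2(b) and (8) therefore give $\mathcal E_{n+1}\le(1+\beta)\mathcal E_n+4\eta$. Hence

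$$\|ZD\|_F^2\le\mathcal E_n\le60\Lambda\sigma_0^2md_1+8\eta n.\tag{9}$$

We have $n\le T$, $\Lambda\sigma_0^2\le\sigma_0e^\Lambda$ and $\sigma_0e^\Lambda\ge100Tmd_1$. So every row of $ZD$ has norm at most $\sigma_0e^\Lambda$.

**Step 3: The transported subspace stays in the positive cone.** We show by induction that $\Psi_n$ has rank $d$ and that

$$\phi_n:=\operatorname{tr}e^{-\theta\widetilde H_n}\le d\,e^{-\theta/4+2\theta\beta n}.\tag{10}$$

This holds for $n=0$, because $H_0=I$. It implies

$$\lambda_{\min}(H_n)\ge\frac14-\frac{\log d}\theta-2\beta n\ge\frac18.$$

For the inductive step, write $B=B_n$, $F=F_{n+1}$ and $\Xi_B=B^\top\Xi B$. By (8), $\operatorname{tr}\Xi_B\le\beta d$. By (7), the eigenvalues $\mu_1\ge\dots\ge\mu_d$ of $\widetilde H_n-\Xi_B$ lie in $(0,1/4]$. Lemma B.2(a) gives

$$(FB)^\top(J-\ell I)(FB)\succeq\widetilde H_n-\Xi_B-\ell I\qquad(0\le\ell\le1/4).$$

Taking $\ell=0$ shows that $FB$, and hence $\Psi_{n+1}$, has rank $d$. The left side is then congruent to $H_{n+1}-\ell I$.

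Now take $\ell=\mu_l$. The right side is nonnegative on a subspace of dimension $l$. By the min-max principle, the $l$-th largest eigenvalue of $H_{n+1}$ is at least $\mu_l$. Since $\mu_l\le1/4$, the same holds for $\widetilde H_{n+1}$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric $X,Y$. Together with $\theta\|\Xi_B\|\le1$ and (8), it yields

$$\phi_{n+1}\le\operatorname{tr}e^{-\theta\widetilde H_n+\theta\Xi_B}\le\operatorname{tr}\big[e^{-\theta\widetilde H_n}(I+2\theta\Xi_B)\big]\le(1+2\theta\beta)\phi_n.$$

This proves (10).

**Step 4: Every update expands volume.** Keep the notation of Step 3, and put $g=B^\top c$ and $R=B_0^\top B$. Since $J\preceq P_+$, we have $0\prec H_n\preceq R^\top R$. The square matrix $R$ is thus invertible. As $g=R^\top B_0^\top c$,

$$g^\top(H_n-\Xi_B)^{-1}g\ge g^\top(R^\top R)^{-1}g=\|c\|^2\ge\tfrac12.$$

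Also $\det(H_n-\Xi_B)/\det H_n\ge1-\operatorname{tr}(H_n^{-1}\Xi_B)\ge1-8\beta d$. Lemma B.2(a) with $\ell=0$ and the rank-one determinant formula give

$$\frac{\det(\Psi_{n+1}^\top J\Psi_{n+1})}{\det(\Psi_n^\top J\Psi_n)}\ge\frac{\det\big(H_n-\Xi_B+2\eta(1-\gamma)gg^\top\big)}{\det H_n}\ge(1-8\beta d)\big(1+(1-\gamma)\eta\big).$$

By (7) and $\eta\le\gamma$, the right side is at least $e^{(1-2\gamma)\eta}$. Since $J\preceq I$, a run with $\bar n$ updates satisfies

$$\det(\Psi_{\bar n}^\top\Psi_{\bar n})\ge e^{(1-2\gamma)\eta\bar n}.\tag{11}$$

**Step 5: Counting selection sequences.** Now condition only on the pools. The initialization keeps its Gaussian law. A *record* is a sequence of $\bar n$ triples $(t,i,j)$, so there are at most $(N^2T)^{\bar n}$ records. A record determines the product $\Pi=F_{\bar n}\cdots F_1$ and the matrix $\Psi=\Pi B_0$, without reference to $Z_0$ or to the miner.

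Fix a record that satisfies (11). A row of $Z_0D$ is $B_0\chi+w^\perp$, where $\chi\sim\mathcal N(0,\sigma_0^2I_d)$ is independent of $w^\perp$. Given $w^\perp$, the set

$$\{\chi:\|\Psi\chi+\Pi w^\perp\|\le\sigma_0e^\Lambda\}$$

has volume at most $(2\sigma_0e^\Lambda)^d/\sqrt{\det\Psi^\top\Psi}$. The density of $\chi$ is at most $(2\sigma_0)^{-d}$. So this set has probability at most $\exp(d\Lambda-(1-2\gamma)\eta\bar n/2)$.

The $m$ rows are independent. The probability that some record satisfies (11) and keeps every row within norm $\sigma_0e^\Lambda$ is therefore at most

$$\exp\Big(\bar n\log(N^2T)+md\Lambda-\tfrac12(1-2\gamma)\eta m\bar n\Big)\le\exp(md\Lambda-\gamma\eta m\bar n)\le e^{-\Lambda},$$

where the first inequality is (4).

By Steps 2 and 4, a run that lies in $\mathcal G$ and makes $\bar n$ updates produces such a record. Hence, except with probability $(30N^2T+2)e^{-\Lambda}\le\delta$, the event $\mathcal G$ holds and there are at most $\bar n-1\le n_\star$ updates. The norm bound follows from (9), because $D$ is the identity on the feature directions. □

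### C.2 Proofs of Remark 3 and Corollary 3.2

For Remark 3, replace $\mathcal E_n$ by $\mathcal E_n+2\alpha^2$ in Step 2. Its increment is at most

$$\beta\mathcal E_n+4\eta(q_{ij}+\alpha\tilde q_{ij})+2\eta^2\le\beta\mathcal E_n+5\eta.$$

Thus $\mathcal E_n\le60\Lambda\sigma_0^2md_1+14T\le(\sigma_0e^\Lambda)^2$. No other step uses the threshold. □

For Corollary 3.2, the weights at the start of a round are independent of that round's pool. A diligent miner updates exactly when the pool contains a violator. The unconditional probability of a violator is thus the expected number of updates divided by $T$, which is at most $n_\star/T+\delta$. Divide by $\Pr(\mathcal R)$. □

## D TRAINING DYNAMICS BELOW THE CRITICAL RATE

*Proof of Theorem 3.3.* Put $L=\log N$. Here $\widetilde O$ hides powers of $L$, so $m=\widetilde O(1)$. The miner will take $z_i=1/2$ and $z_j=-1/2$. Define

$$c=\tfrac12(M^V,M^L),\quad c'=\tfrac12(M^V,-M^L),\quad p=Zc,\quad p_-=Zc'.$$

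Then $\bar a_0=c$, $\bar a_1=c'$ and $\bar a_2\in\{0,-c'\}$. Also $UM^V=p+p_-$ and $VM^L=p-p_-$.

**The miner.** Write $n_0=\nu_i+\nu_j'$, and define a scale $s$, as follows.

- For gap (1), $\nu_i=\frac12(\xi_i,\zeta_i)$, $\nu_j'=-\frac12(\xi_j,\zeta_j)$ and $s^2=\sigma^2\sigma_0^2d_1/2$.
- For gap (2), $\nu_i=(\xi_i,0)$, $\nu_j'=(0,-\zeta_j)$ and $s^2=\sigma^2\sigma_0^2d_1$.

In both cases $s=\Theta(N^{-7/8})$. The miner chooses the pair that minimizes $\langle p,Za_0\rangle$, and returns it if its gap is at most one. This is the hardest pair along the current direction of the feature. The minimization separates into one over $i$ and one over $j$.

**The invariant.** Let $r_*^2=2s^2L$ and $A^2=4(1-\gamma/4)r_*^2/\eta$. We prove by induction that after $n\le N^{1/5}$ rounds,

$$\|p\|\le r_*,\qquad\|p_-\|\le3A,\qquad\|Z-Z_0\|\le n\cdot\widetilde O(\sigma_0N^{1/4}).\tag{12}$$

With probability $1-o(1)$, the initial norms of $p$ and $p_-$ are $\widetilde O(\sigma_0)=o(r_*)$. With the same probability, all singular values of $U_0$ and $V_0$ are $\sigma_0\sqrt N(1+\widetilde O(N^{-1/2}))$. Under (12), those of $U$ and $V$ are then $\sigma_0\sqrt N(1+\widetilde O(N^{-1/20}))$.

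Given the past, $Z\nu_i$ and $Z\nu_j'$ therefore have covariance $(1+o(1))s^2I$. Each nonzero $Zn_r$ has covariance $(2+o(1))s^2I$. The following three facts hold in a given round with probability $1-O(1/N)$.

1. The minimum of $N/2$ independent standard Gaussians is at most $-(1-L^{-1/2})\sqrt{2L}$. Applying this to $i$ and to $j$, the selected pair has $\langle p,Zn_0\rangle\le-(2-o(1))r_*\|p\|$.
2. For all pairs, $\|Zn_r\|\le(1+o(1))\sqrt2s(\sqrt m+\sqrt{6L})\le A$. The first inequality is Gaussian concentration. The second holds because (5) and $\eta\le\gamma^2/24$ give $\sqrt m+\sqrt{6L}\le2(1-\gamma/4)\sqrt{L/\eta}$.
3. For all pairs, $\|a_r\|=O(N^{1/8})$ and $|\langle n_r,c\rangle|+|\langle n_r,c'\rangle|=\widetilde O(\sigma)$.

In particular $\|Za_r\|\le4A=\widetilde O(s)$. The gap is then less than one, so the round is an update. By (6), it changes $Z$ by $\widetilde O(sN^{1/8})=\widetilde O(\sigma_0N^{1/4})$. This gives the third part of (12).

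Multiply (6) by $c$ and by $c'$. The terms containing $\langle n_r,c\rangle$ or $\langle n_r,c'\rangle$ have norm $\widetilde O(\eta A\sigma)=o(\eta r_*)$. Hence

$$p^{\rm new}=(1+\tfrac\eta2)p+\tfrac\eta2Zn_0+o(\eta r_*),$$

$$\|p_-^{\rm new}\|\le(1-\tfrac\eta2)\|p_-\|+\eta A+o(\eta r_*)\le3A.$$

With $u=\|p\|/r_*\in[0,1]$, facts 1 and 2 give

$$\frac{\|p^{\rm new}\|^2}{r_*^2}\le(1+\tfrac\eta2)^2u^2-2\eta(1+\tfrac\eta2)u+\eta(1-\tfrac\gamma4)+o(\eta).$$

The right side is convex in $u$, apart from the uniform $o(\eta)$ term. For large $N$ it is at most $\eta$ at $u=0$, and at most $1-\eta\gamma/4+o(\eta)<1$ at $u=1$. This closes the induction. The total failure probability is $o(1)+O(N^{-4/5})$, and (12) gives the stated norm bound.

**Chance-level accuracy.** For gap (1), a fresh pair has

$$q=\|p+Zn_0\|^2-\|p_-+Zn_1\|^2.$$

The covariance estimates above have polynomially small relative error, and $m=\widetilde O(1)$. So $(Zn_0,Zn_1)$ is within $o(1)$ in total variation of two independent $\mathcal N(0,2s^2I_m)$ vectors.

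For such vectors, replacing $p_-$ by zero can only increase $\Pr(q>0)$, because a noncentral chi-square variable stochastically dominates a central one. If $m/L^2\to\infty$, the terms involving $p$ are $o(s^2\sqrt m)$ in probability. The remaining difference of squared norms, divided by $s^2\sqrt m$, converges to a centered nondegenerate Gaussian. Hence $\Pr(q>0)\le1/2+o(1)$. □

## E TRAINING DYNAMICS WITH RANDOM POOLS

*Proof of Theorem 3.4.* Consider an *erased run* with the same initialization and selection rule, in which every $z_d$ is replaced by zero. This run is independent of the coordinates $z_d$. It never changes $UM^V_d$ or $VM^L_d$.

Except with probability $N^2Tp_{\rm col}$, all pairs in all erased pools are true negatives. The selection rule is then a miner in the sense of Section 2. By Theorem 3.1, (8) and (9), except with further probability $\delta$, the erased run has at most $n_\star$ updates and satisfies

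$$\|Z_0\|_F\le\omega_0,\qquad\|Z\|_F^2\le6\omega_0^2+8T\le14T.\tag{13}$$

It then uses at most $2n_\star$ samples. By independence, the probability that this happens and one of them has $z_d\ne0$ is at most $2\epsilon n_\star$.

Couple the decision of the true run maximally with that of the erased run in each round. Suppose that the weights still agree and satisfy (13). For any candidate pair, let $a_r$ and $a_r'$ be its true and erased vectors. Their difference has norm at most $\sqrt{2k}$. It lies in the span of $(M^V_d,0)$ and $(0,M^L_d)$, on which $Z=Z_0$. The two gaps therefore differ by at most

$$\sum_r\|Z_0(a_r-a_r')\|\,\|Z(a_r+a_r')\|\le12k\omega_0\sqrt{14T}\le45k\omega_0\sqrt T.$$

By smoothness, the decisions differ in this round with probability at most $45Gk\omega_0\sqrt T$.

If the decisions never differ and no selected sample has $z_d\ne0$, the two runs coincide. Summing over the $T$ rounds and adding the other failure probabilities proves the theorem. □
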